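# On the Sufficiency of Resampling for Forging Training Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Forging, i.e., reproducing the checkpoints of a training run with data the run never used, is an obstacle to auditing machine unlearning. Thudi, Jia, Shumailov and Papernot showed that almost every dataset can be enlarged to one that a disjoint dataset forges. Their proof bounds the variance of an update, derives a success probability for all logs, and lets the minibatch size tend to infinity. In this paper, we replace it with a two-paragraph proof resting on the fact that a countable union of null sets is null. The dataset is not enlarged, the minibatch size is arbitrary, and the updates need neither be averages nor have finite variance. Both proofs start from the premise that, given the current checkpoint, an update is distributed as if its data were new. We show that the theorem is false if this premise is simply dropped, and that our argument does without it for continuous update rules and for finite-precision parameters.

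## 1 Introduction

A model owner who is asked to unlearn a data point [3] may offer a training log as evidence of having complied. If every step of the log can be reproduced and none uses the point, the request appears to have been honored. Thudi et al. [11] showed why this evidence is insufficient: the owner may have kept the old checkpoints and changed only the data listed beside them. Their main result [11, Theorem 3] states that such forgeries exist at every positive verification threshold.

Their explanation is concentration. A large minibatch produces an update near the population mean, so two large minibatches produce updates near each other. However, forging does not require an update to be near the mean. It only requires that sampling again has *some* chance of giving a nearby update, and almost every value of any random vector has this property.

The last observation is classical. It is how Cover and Hart [4] proved that nearest neighbors converge. Our contribution is to note that, applied to model updates, it is essentially the whole proof of the forging theorem. The conclusion also becomes stronger, because the owner can forge the dataset they actually trained on, at the minibatch size they actually used.

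## 2 Background

### 2.1 Minibatch Training

Data points, labels included, are drawn from a distribution $\mathfrak D$ on a measurable space $\mathfrak X$. A minibatch $\hat{\mathbf x}=(\mathbf x_1,\dots,\mathbf x_b)$ of independent points has law $\mathfrak D^b$. An update rule is a measurable map $g:\mathbb R^N\times\mathfrak X^b\to\mathbb R^N$, and training computes $\mathbf w_{t+1}=g(\mathbf w_t,\hat{\mathbf x}_t)$ from a fixed $\mathbf w_0$. The rule is a *mean-sampler* [11] if it averages a rule for single points:

$$g(\mathbf w,\hat{\mathbf x})=\frac1b\sum_{i=1}^b g(\mathbf w,\mathbf x_i).$$

Minibatch stochastic gradient descent (SGD) is the case $g(\mathbf w,\mathbf x)=\mathbf w-\eta\nabla_{\mathbf w}\mathcal L(\mathbf w,\mathbf x)$.

### 2.2 Proof of Learning

Jia et al. [7] proposed recording the checkpoints and minibatches of a run so that a verifier can recompute its steps. To allow for numerical noise, a step is accepted when the recomputed checkpoint is within a threshold $\epsilon$ of the recorded one.

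### 2.3 Data Forging

Shumailov et al. [9] searched among natural minibatches for one with a prescribed gradient. Thudi et al. [11] used such a random search to forge logs, and Kong et al. [8] adapted it to dispute membership inference. Zhang et al. [13] instead substituted nearest neighbors in the data space, with guarantees under Lipschitz assumptions. The adversary in our proof is the same random search, run until it succeeds.

Other work studies the limits of forging. Baluta et al. [2] gave conditions ruling out exact forgeries, and Suliman et al. [10] found the errors of known attacks to be far above hardware noise. Dixit et al. [5] and Hui et al. [6] bounded from above the probability that sampled data forges a given target. The existence theorem itself is quoted in later work [1, 10], but we know of no proof other than the original.

The closest forging results to ours are two side lemmas of Thudi et al., which neither their main proof nor ours uses. Their Lemma 3 perturbs the data of a Lipschitz rule. Their Lemma 4 *assumes* a dataset whose updates approximate all possible updates. We show that sampling supplies the few approximations that are needed.

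## 3 Revisiting the Forging Theorem

### 3.1 What Is to Be Proved?

**Threat Scenario:** The adversary trains with a mean-sampler, chooses $b$, and may draw from $\mathfrak D$ without limit. Every single point has probability zero under $\mathfrak D$.

**The Claim:** Theorem 3 of [11] asserts that, for each $\epsilon>0$, almost every finite dataset $D$ is contained in a finite dataset $\tilde D$ that is forged by a finite dataset disjoint from $\tilde D$.

The setting is fixed in [11, §5.3]. There are finitely many logs, each of finite length. At each checkpoint, the update from the training data is taken to have the same distribution as an update from independent data, and this distribution has finite variance. We keep this setting, apart from the finite variance.

### 3.2 Why Concentration Is Not Needed

The original proof computes the variance of an averaged update and applies Chebyshev's inequality to both the true minibatch and the candidates. It combines these estimates over candidates, steps and logs, enlarges the dataset so that $b\to\infty$, and then returns to a finite $b$.

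To see what can replace this, think of a shoe shop that records only the size of each sale. A customer cannot count on her size to identify her forever. This is not because everyone's feet are close to average. It is because a random customer does not have a size of probability zero, so someone with the same size eventually walks in. Below, the customers are minibatches and their sizes are their updates, rounded to precision $\epsilon$.

## 4 Formalizing Forging

**Defining Datasets and Logs.** A dataset $D$ consists of $n$ independent draws from $\mathfrak D$. A *schedule* is a finite sequence of $b$-tuples, each made of distinct indices in $\{1,\dots,n\}$. It selects minibatches from $D$, and training on them produces a log of *steps* $(\mathbf w_t,\hat{\mathbf x}_t)$. We fix a finite family of schedules and write $H_D$ for the resulting logs. "Almost every $D$" refers to $\mathfrak D^n$.

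**Defining Forging.** A minibatch $\hat{\mathbf x}'$ *matches* the step $(\mathbf w,\hat{\mathbf x})$ if

$$\|g(\mathbf w,\hat{\mathbf x}')-g(\mathbf w,\hat{\mathbf x})\|_2\le\epsilon .$$

A collection of minibatches $D'$ *forges* $D$ with $\epsilon$ if it contains a match for every step in $H_D$. Substituting these matches, with all checkpoints unchanged, is the forging map of [11]. Two datasets are *disjoint* if they share no individual data point.

**Defining the Sampling Premise.** The distributional premise of [11, §5.3] is the following.

> **(P)** At each step $(\mathbf w,\hat{\mathbf x})$, the pair $(\mathbf w,g(\mathbf w,\hat{\mathbf x}))$ has the same law as $(\mathbf w,g(\mathbf w,\hat{\mathbf x}'))$, where $\hat{\mathbf x}'\sim\mathfrak D^b$ is independent of $D$.

Thudi et al. assert this at the start of their derivation and do not repeat it in the theorem's statement. Their Chebyshev bound for the true minibatch relies on it. It holds for every $g$ when no log uses a point twice, since $\hat{\mathbf x}$ is then independent of $\mathbf w$. It can fail when points are reused, a case we take up in §5.2 and §6.1.

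## 5 Forging by Resampling

### 5.1 Forgeability at Every Minibatch Size

Fix $\epsilon>0$ and let

$$p(\mathbf w,\mathbf v)=\mathfrak D^b\{\hat{\mathbf x}':\|g(\mathbf w,\hat{\mathbf x}')-\mathbf v\|_2\le\epsilon\},$$

which is measurable by Fubini's theorem. A new minibatch has a chance of matching the step $(\mathbf w,\hat{\mathbf x})$ exactly when

$$p\big(\mathbf w,g(\mathbf w,\hat{\mathbf x})\big)>0.\tag{1}$$

**Every step can be matched.** Fix $\mathbf w$. Partition $\mathbb R^N$ into countably many cubes of diameter $\epsilon$, and sort all minibatches into classes according to the cube containing $g(\mathbf w,\hat{\mathbf x})$. The classes of probability zero have a union of probability zero. Hence almost every $\hat{\mathbf x}$ lies in a class of positive probability. Every member of that class is a match, so (1) holds. By Fubini's theorem, (1) also holds almost surely when $\mathbf w$ is random and independent of the minibatch. By (P), it therefore holds at all of the finitely many steps in $H_D$, for almost every $D$.

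**The adversary waits for the matches.** Fix such a $D$. For each step in turn, draw minibatches from $\mathfrak D^b$ until one matches, and add that one to $D'$. By (1), each search ends with probability one. Since $D$ is finite and single points have probability zero, with probability one no draw contains a point of $D$. Thus $D'$ is finite, is disjoint from $D$, and forges $D$.

**Theorem 1 (Forging by Resampling).** *Let $\mathfrak D$ give every point probability zero. Let $b\ge1$, let $g$ be any measurable update rule, and assume (P). For every $\epsilon>0$, almost every dataset $D$ is forged with $\epsilon$ by a finite dataset $D'$ disjoint from $D$. An adversary sampling from $\mathfrak D$ finds such a $D'$ with probability one.*

*Proof.* This is what the two preceding paragraphs establish. ∎

Theorem 3 of [11] follows with $\tilde D=D$ and any $b$ dividing $n$, including $b=1$. If another $b$ or a strict superset is wanted, append independent points to $D$ and apply Theorem 1 to the larger sample.

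### 5.2 Forgeability When Data Is Reused

The proof of the main theorem is complete. We now go beyond its premise to training over several epochs, where a checkpoint depends on the minibatch about to be applied to it.

Premise (P) served only to obtain (1). Suppose instead that we can fix countably many measurable classes of minibatches, before $D$ is drawn, with the following property: almost surely, the minibatch of each step belongs to a class all of whose members match that step. This minibatch has law $\mathfrak D^b$, so it almost surely lies in no class of probability zero. Then (1) holds however $\mathbf w$ depends on it.

**Theorem 2 (Forging with Reuse).** *Theorem 1 holds for any finite family of schedules if (P) is replaced by any one of the following conditions:*

*(a) the checkpoints lie in a fixed countable set;*

*(b) $\mathfrak X$ is a separable metric space with its Borel sets and, almost surely, $g(\mathbf w,\cdot)$ is continuous at $\hat{\mathbf x}$ for each step $(\mathbf w,\hat{\mathbf x})$;*

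*(c) $g(\cdot,\hat{\mathbf x})$ is continuous for every $\hat{\mathbf x}$.*

*Proof.* We name the classes in each case.

For (a), take the classes of §5.1 for all $\mathbf w$ in the countable set.

For (b), take a countable base of open sets of $\mathfrak X^b$. By continuity, some basic neighborhood of $\hat{\mathbf x}$ consists of matches.

For (c), take the sets $\{\hat{\mathbf x}':g(U,\hat{\mathbf x}')\subseteq V\}$. Here $U$ is an open ball and $V$ is a closed ball of diameter at most $\epsilon$, both with rational center and radius. These sets are measurable because it suffices to test the rational points of $U$. Given a step, choose $V$ with $g(\mathbf w,\hat{\mathbf x})$ in its interior, and then $U\ni\mathbf w$ with $g(U,\hat{\mathbf x})\subseteq V$. This class contains $\hat{\mathbf x}$ and consists of matches. ∎

Condition (a) covers any architecture with floating-point parameters, with the rounding included in $g$. In exact arithmetic, (b) covers SGD on ReLU networks with a smooth output loss, provided no pre-activation is exactly zero during training. Condition (c) covers SGD on every loss that is continuously differentiable in the parameters.

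### 5.3 Consequences of Theorems 1 and 2 for Unlearning

We can now recover the conclusion Thudi et al. draw for minibatch SGD [11, Corollary 2].

**Corollary 1 (Logs Do Not Certify Unlearning).** *Assume the hypotheses of Theorem 1 or Theorem 2, and let $\epsilon>0$. Suppose a verifier accepts, as proof of unlearning a point, any log that omits it and is reproducible within $\epsilon$ at each step. For almost every $D$, the owner of a model trained by a log in $H_D$ can pass verification for every point of $D$ without changing the model.*

*Proof.* The forged log has the original checkpoints, is reproducible within $\epsilon$, and contains no point of $D$. ∎

## 6 Discussion

### 6.1 On the Need for a Premise

One could read Theorem 3 of [11] as covering every mean-sampler with unrestricted reuse, and with nothing in place of (P). We do not prove that reading, because it is false. The reason is that an exact average can record which points were averaged.

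We use a compact set of reals that is linearly independent over $\mathbb Q$. The construction by rapidly converging series is standard and goes back to von Neumann [12]. For $s\in\{0,1\}^{\mathbb N}$, let $J_s$ be the set of integers with binary expansions $1s_1\cdots s_k$ for $k\ge1$, and put

$$x_s=\sum_{j\in J_s}2^{-j!}\in(0,1).$$

The sets $J_s$ are infinite and have finite pairwise intersections. So a nontrivial integer combination of the $x_s$ has the form $\sum_j c_j2^{-j!}$, where the integers $c_j$ are bounded and infinitely many are nonzero. Choose a large $j$ with $c_j\ne0$ and multiply by $2^{j!}$. The earlier terms sum to a multiple of $2^{j!-(j-1)!}>|c_j|$, so together with $c_j$ they give a nonzero integer. The later terms total less than $1$ in absolute value. The combination is therefore nonzero.

Let $\mathfrak X$ be the set of all $x_s$, which is compact because $s\mapsto x_s$ is continuous. Let $\mathfrak D$ be the law of $x_s$ when the bits of $s$ are independent fair coins. The $x_s$ are distinct, so every point has probability zero.

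Take $N=1$, $w_0=0$ and $g(0,x)=x$. For $w\ne0$, let $g(w,x)=1$ if $w$ is the average of a finite list of points of $\mathfrak X$ that includes $x$, and let $g(w,x)=0$ otherwise. The pairs $(w,x)$ with value $1$ form a countable union of compact sets, so $g$ is Borel. Extend $g$ to minibatches by averaging.

**Theorem 3 (An Unforgeable Mean-Sampler).** *For this bounded mean-sampler, every $b$ and every $\epsilon<1$, a log that starts by using the same minibatch twice cannot be forged with data disjoint from that minibatch.*

*Proof.* Call the minibatch $\hat{\mathbf x}$. Then $w_1>0$ is its average, and $w_2=1$. By linear independence, every list with average $w_1$ uses only points of $\hat{\mathbf x}$. Hence $g(w_1,\hat{\mathbf x}')=0$ for every disjoint minibatch $\hat{\mathbf x}'$, and the second step has error $1$. ∎

### 6.2 Relation to the Cost of Forging

Theorem 1 is an existence statement, like the theorem it reproves. The expected number of draws for a step is $1/p$, which can be enormous. This is consistent with the upper bounds of [5, 6] and the experiments of [10].

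Cost is where the variance calculation of Thudi et al. remains useful. Assume (P) for a mean-sampler whose single-point update has total variance at most $\sigma^2$ at every $\mathbf w$. Given $\mathbf w$, the true update and a new one are independent and identically distributed, so their mean squared distance is at most $2\sigma^2/b$. Put $\delta=\sigma^2/(b\epsilon^2)$, and let $K$ bound the number of steps in $H_D$. By Markov's inequality and a union bound, one new minibatch forges $D$ with $2\epsilon$ with probability at least $1-K\delta/2$. When $K\delta\le1$,

$$1-\frac{K\delta}{2}\ \ge\ \frac1{1+K\delta}\ \ge\ (1-\delta)^K .$$

In this range, and with $\sigma^2$ as the variance bound, this implies their intermediate estimate [11, Theorem 2]. The existence proof needs no such estimate.

## 7 Conclusions

Does forging exist because minibatches are large? Large minibatches make it cheaper, but it exists at every size. A verifier with a positive threshold cannot distinguish updates in the same small cube, and a sampled update almost surely falls in a cube that sampling will reach again. Limiting the minibatch size, or using an update rule that does not average, therefore does not remove forgeries. An audit must also constrain how the data in a log was selected, which supports the call of Thudi et al. for scrutiny at the level of the algorithm.

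## A Table of Notations

| Symbol | Explanation |
|---|---|
| $\mathfrak X$, $\mathfrak D$ | data space and data distribution |
| $D$, $\tilde D$, $D'$ | original, enlarged and forging datasets |
| $n$ | number of points in $D$ |
| $\hat{\mathbf x}$, $b$ | a minibatch and its size |
| $\mathbf w$, $N$ | a checkpoint and its dimension |
| $g$, $\mathcal L$, $\eta$ | update rule, loss and learning rate |
| $H_D$ | logs produced from $D$ by the fixed schedules |
| $\epsilon$ | verification threshold |
| $p(\mathbf w,\mathbf v)$ | probability that a new minibatch moves $\mathbf w$ to within $\epsilon$ of $\mathbf v$ |
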